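# Worst-Case Optimal Charging Tariffs on Untolled Roads: When One Electricity Price Matches Routing Every Electric Vehicle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the price of electricity can steer traffic in the routing game of Sohet, Hayel, Beaude and Jeandin. Electric Vehicles (EV) and Gasoline Vehicles (GV) share untolled roads. Demand is fixed, energy use is proportional to distance, and all origin-destination pairs have the same EV share. The social cost adds up time, fuel and a convex grid cost, and an extra kilometre is assumed to cost no more on electricity than on fuel.

For every scale-invariant family of increasing delay functions and every range of speed limits, we determine exactly the best worst-case efficiency of a charging tariff. When finite, it is attained by an affine function of the grid's marginal cost that depends on neither the road network nor the demand. With a common speed limit, it is the larger of two evident lower bounds: the worst case of an operator who routes every EV, and that of networks where driving uses no energy.

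For Bureau of Public Roads (BPR) travel times with a common exponent and speed limit, a posted price therefore has exactly the same worst-case efficiency as full control of the fleet. For common-exponent BPR times and mixed fleets, marginal-cost pricing of electricity is never worst-case optimal.

## I. Introduction

### A. Motivation

In the model of Sohet et al. [1], a Transportation Network Operator sets tolls and an Electricity Network Operator (ENO) sets fares. That paper optimizes one toll numerically on three parallel roads. It also observes that a change in the relative prices of fuel and electricity makes EV and GV trade places between the city road and the ring roads.

This observation suggests that the fare is itself a traffic instrument. The usual prescription for coupled networks combines marginal-cost electricity prices with a congestion toll on every road [2]. Most roads have no toll, however, while every EV is billed for energy. What should a kilowatt-hour cost in that situation, and how much can its price achieve?

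### B. Game theory design

We compare three operators of increasing power. Under each of them, GV remain selfish and untolled.

- The *tariff operator* posts a price per kWh as a function of the grid load. It knows neither the road network nor the demand, and is judged by its worst equilibrium.
- The *billing operator* knows both. It may charge each driver any function of the energy consumed, and is judged by its best equilibrium.
- The *fleet operator* knows everything and dictates the route of every EV.

Each is assessed by the worst ratio, over all networks, between the resulting social cost and the optimum. A tariff looks much weaker than fleet control: it cannot single out a road, and GV may take over any road that EV vacate. We show that, under the assumptions listed below, the three ratios are nevertheless equal.

### C. Related works

The inefficiency of uncontrolled traffic is well understood [3], [4]. For the usual BPR exponent 4, the Price of Anarchy is about 2.15. It is smaller when free-flow times vanish [4].

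Fleet control is Stackelberg routing [5], with a leader who holds a fixed share of each origin-destination pair. The SCALE strategy routes this share along a scaled system optimum. Its guarantee on general networks was obtained in [6] for affine times and in [7] for more general classes. SCALE requires knowledge of the network and demand, as well as obedient drivers.

The closest decentralized result is due to Chen and Kempe [8], who obtain Stackelberg-type bounds from a share of altruistic drivers on parallel links. When *all* drivers are charged, subsidies proportional to free-flow time yield the optimum for common-exponent BPR times [9]. Such subsidies are studied in [10] for affine times and heterogeneous price sensitivities. A single network-wide price is used in [11] to meet an emission budget. Our proofs use the smoothness method [4], [7], [12] and variants of the examples of Pigou and Braess.

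Under the assumptions of Section II, the contributions are as follows.

1. We find the exact worst-case ratio of the best tariff on general networks, and a window of tariffs attaining it. The billing operator has the same ratio (Theorem 1).
2. With a common speed limit, the fleet operator also has this ratio, unless networks that consume no energy are worse. That exception never arises for common-exponent BPR times. It does not arise for polynomial delays with nonnegative coefficients and degree at most four, up to an EV share of 92% (Proposition 4).
3. For common-exponent BPR times and mixed fleets, the window is exact at zero charging load and excludes marginal-cost pricing (Proposition 5). With the data of [1], it contains the price proposed there for EV shares up to 20%.

The closed-form ratio in Proposition 4 is the SCALE bound of [6], [7], evaluated at an effective EV share. What is new is that a posted price attains it.

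Section II gives the model, Section III constructs the tariff, and Section IV proves its optimality. Section V gives numerical values and Section VI concludes.

## II. A routing game with priced energy

**Roads.** Each origin-destination (O-D) pair $k$ of a directed graph has a demand $D_k$ and a set $\mathcal R_k$ of simple routes. A share $X_e\in(0,1]$ of each demand is electric, and $X_g=1-X_e$. A feasible flow $\mathbf f$ assigns $f_{r,s}\ge0$ vehicles of class $s\in\{e,g\}$ to route $r$, with $\sum_{r\in\mathcal R_k}f_{r,s}=X_sD_k$. The total flow on arc $a$ is $x_a$.

Arc $a$ has a length $l_a\ge0$ and a speed limit $v_a$. With $\tau>0$ the value of time, its time cost is

$$p_al_a+h_a(x_a),\qquad p_a=\tau/v_a\in[\underline p,\bar p],\qquad \underline p>0 .$$

We call an arc *fast* if $p_a=\underline p$ and *slow* if $p_a=\bar p$. A common speed limit means $\underline p=\bar p$.

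The *delay* $h_a$ is either zero or a member of a nonempty family $\mathcal H$. Members of $\mathcal H$ are continuous and strictly increasing on $\mathbb R_+$, and vanish at $0$. The family is scale-invariant: it is closed under $h\mapsto c\,h(\cdot/c')$ for $c,c'>0$. The BPR times of [1] correspond to $\mathcal H=\{cx^\beta:c>0\}$.

Route $r$ has length $l_r$, free-flow cost $P_r=\sum_{a\in r}p_al_a$, and time cost $T_r=P_r+\sum_{a\in r}h_a(x_a)$.

**Energy.** A GV pays $w_g$ per km for fuel, and an EV uses $m_e>0$ kWh per km. The EV of each O-D pair charge at a given site $j$, and $L_j$ is the total energy drawn there.

The grid cost $\mathcal V(\mathbf L)$ is convex, nondecreasing and continuously differentiable. The water-filling cost of [1] is an example with one site. Put

$$\mu_j=\partial\mathcal V/\partial L_j,\qquad \mu_0=\min_j\mu_j(\mathbf 0),\qquad w_e=m_e\mu_0 .$$

An *instance* consists of a graph, its arc data, its demands, and the assignment of O-D pairs to sites. All other parameters are fixed. An instance is *admissible* if every feasible flow satisfies

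$$m_e\,\mu_j(\mathbf L)\le w_g\qquad\text{for all }j.\tag{1}$$

We assume that (1) holds for all $\mathbf L$ near $\mathbf 0$, so that $w_e\le w_g$. Only admissible instances are considered.

**Social cost.** Electricity payments are transfers, so the social cost is

$$C(\mathbf f)=F(\mathbf f)+\sum_ax_ah_a(x_a),$$

$$F(\mathbf f)=\sum_{r,s}f_{r,s}P_r+w_g\sum_rf_{r,g}l_r+\mathcal V(\mathbf L)-\mathcal V(\mathbf 0).$$

Its minimum over all feasible flows of both classes is $C^*$. Ratios are taken over instances with $C^*>0$.

**Definition 1.** Given prices $\lambda_j\in\mathbb R$, a feasible flow is a *Wardrop Equilibrium* (WE) if GV use only routes minimizing $T_r+w_gl_r$, and EV charging at site $j$ use only routes minimizing $T_r+m_e\lambda_jl_r$. A *tariff* is a continuous map $\mathbf L\mapsto(\lambda_j)_j$. A WE of a tariff is a WE for the prices at its own load.

Every tariff has a WE, by the usual fixed-point argument.

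**Definition 2.** A *fleet outcome* is a feasible flow in which GV use only their least-cost routes. It is a *billing outcome* if, in addition, no EV uses a route when its O-D pair has another route of the same length and smaller time cost. Set

$$R_{\rm tariff}=\inf_{\text{tariffs}}\ \sup_{\text{instances}}\ \sup_{\text{WE}}\frac{C}{C^*},\qquad
R_{\rm bill}=\sup_{\text{instances}}\ \inf_{\text{billing outcomes}}\frac{C}{C^*},$$

and define $R_{\rm fleet}$ like $R_{\rm bill}$, using fleet outcomes.

Any bill that depends on a driver's route only through its energy produces billing outcomes, even if the bill is nonlinear or personalized. Any instrument acting only on EV, including EV tolls, produces fleet outcomes. By definition,

$$R_{\rm fleet}\le R_{\rm bill}\le R_{\rm tariff}.\tag{2}$$

## III. Charging price: a rebate on marginal cost

Define the *effective EV share*

$$\xi=\frac{X_e(\underline p+w_e)}{W},\qquad W=\bar p+X_ew_e+X_gw_g .$$

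Then $0<\xi\le X_e$, and

$$(1-\xi)W=\bar p-\underline p+X_g(\underline p+w_g).\tag{3}$$

If energy costs are zero, $\xi$ is $X_e$ times the ratio of the lowest to the highest speed limit.

Take numbers $\kappa,\sigma$ with

$$0\le\sigma<1,\qquad 1-\xi\sigma\le\kappa\le1 .\tag{4}$$

Any price can be written as

$$\lambda_j=(1-\sigma)\mu_j(\mathbf L)+\sigma\mu_0-\delta_j/m_e ,\tag{5}$$

which defines its *rebate* $\delta_j$ per km. The rebate is *in the window* if

$$(1-\kappa)(\bar p+w_e)\ \le\ \delta_j\ \le\ \sigma(\underline p+w_e).\tag{6}$$

The window is nonempty, because $(1-\kappa)(\bar p+w_e)\le\xi\sigma W=X_e\sigma(\underline p+w_e)$.

The next inequality is the central step. It holds on each instance, whatever the delays.

**Proposition 1.** *Assume (4), and let $\mathbf f$ be a WE whose rebates are in the window. Every feasible flow $\mathbf f'$, with arc flows $y_a$, satisfies*

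$$(1-\sigma)F(\mathbf f)+\sum_ax_ah_a(x_a)\ \le\ \kappa F(\mathbf f')+\sum_ay_ah_a(x_a).\tag{7}$$

*Proof.* Throughout, $T_r$ and $\mu_j$ are evaluated at $\mathbf f$.

*Step 1: the grid.* The function $U(\mathbf L)=\mathcal V(\mathbf L)-\mathcal V(\mathbf 0)-\mu_0\sum_jL_j$ is convex and nonnegative, and

$$F(\mathbf f)=\sum_{r,s}f_{r,s}(P_r+w_sl_r)+U(\mathbf L).$$

Since $\kappa\ge1-\sigma$, convexity gives

$$(1-\sigma)U(\mathbf L)-\kappa U(\mathbf L')\le(1-\sigma)\sum_j(\mu_j-\mu_0)(L_j-L'_j).$$

It therefore suffices to prove (7) with the $U$-term on each side replaced by a charge $u_j=(1-\sigma)(m_e\mu_j-w_e)$ per km driven by EV of site $j$. We do so for each O-D pair separately. Fix a pair $k$ and drop its site index.

*Step 2: four prices per km.* Apart from the charge $u$, a vehicle of class $s$ on route $r$ contributes

$$T_r-\sigma P_r+(1-\sigma)w_sl_r\ \le\ T_r+\big[w_s-\sigma(\underline p+w_s)\big]l_r$$

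to the left side of (7). On the right side it contributes

$$T_r-(1-\kappa)P_r+\kappa w_sl_r\ \ge\ T_r+\big[w_s-(1-\kappa)(\bar p+w_s)\big]l_r .$$

Define

$$\begin{aligned}
t_1&=w_e+u-\sigma(\underline p+w_e), & t_2&=w_e+u-(1-\kappa)(\bar p+w_e),\\
t_3&=w_g-(1-\kappa)(\bar p+w_g), & t_4&=w_g .
\end{aligned}$$

On the left side, an EV thus contributes at most $T_r+t_1l_r$ and a GV at most $T_r+t_4l_r$. On the right side, they contribute at least $T_r+t_2l_r$ and $T_r+t_3l_r$ respectively.

EV actually pay $t=m_e\lambda=w_e+u-\delta$ per km, and (6) says that $t_1\le t\le t_2$. By (1) we have $u\le(1-\sigma)(w_g-w_e)$, so $t_3-t_2=\kappa(w_g-w_e)-u\ge0$. Hence

$$t_1\le t\le t_2\le t_3\le t_4 .$$

Moreover, by (4),

$$X_e(t_2-t_1)-X_g(t_4-t_3)=W(\xi\sigma-1+\kappa)\ge0.\tag{8}$$

*Step 3: concavity.* The function $\psi(\theta)=\min_{r\in\mathcal R_k}(T_r+\theta l_r)$ is concave and nondecreasing on $\mathbb R$. Let $l^\circ\ge0$ be its right derivative at $t_2$.

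A route used by EV in $\mathbf f$ attains $\psi(t)$. Its length is then a supergradient of $\psi$ at $t\le t_2$, so $l_r\ge l^\circ$. Therefore

$$T_r+t_1l_r=\psi(t)-(t-t_1)l_r\le\psi(t_2)-(t_2-t_1)l^\circ .$$

A route used by GV in $\mathbf f$ attains $\psi(t_4)$. Since $t_3\ge t_2$,

$$T_r+t_4l_r=\psi(t_4)\le\psi(t_3)+(t_4-t_3)l^\circ .$$

By (8), pair $k$ contributes at most $D_k[X_e\psi(t_2)+X_g\psi(t_3)]$ to the left side. By the definition of $\psi$, it contributes at least this amount to the right side. ∎

To interpret (7), take zero energy costs and a common speed limit, and let $\mathbf f'$ be optimal. SCALE satisfies the ordinary variational inequality, which is (7) with $\sigma=0$ and $\kappa=1$. It also forces $F(\mathbf f)\ge X_eF(\mathbf f')$, and these two facts together give (7). A tariff cannot force the second fact, but Proposition 1 shows that it still yields the combination.

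Call $(\kappa,\sigma)$ *smooth* if

$$y\,h(x)\le\kappa\,y\,h(y)+\sigma\,x\,h(x)\qquad\text{for all }h\in\mathcal H,\ x,y\ge0.\tag{9}$$

Two quantities determine the best smooth pair. The first is

$$\rho_S(\xi)=\sup_{h\in\mathcal H,\ 0<y<x}\ \frac{(x-\xi y)\,h(x)}{(x-y)\,h(x)+(1-\xi)\,y\,h(y)} .\tag{10}$$

At $\xi=0$ this is the classical Pigou bound [3]. The second is the Price of Anarchy of two parallel arcs of length zero:

$$\rho_0=\sup\ \frac{x_1h_1(x_1)+x_2h_2(x_2)}{y_1h_1(y_1)+y_2h_2(y_2)} .$$

This supremum is over $h_1,h_2\in\mathcal H$ and nonnegative flows with $h_1(x_1)=h_2(x_2)>0$ and $x_1+x_2=y_1+y_2$. Put

$$\rho=\max\{\rho_S(\xi),\rho_0\}\in[1,\infty].$$

**Proposition 2.** *If a smooth pair satisfies (4), every WE with rebates in the window costs at most $\frac{\kappa}{1-\sigma}C^*$. If $\rho<\infty$, there is such a pair with $\frac{\kappa}{1-\sigma}=\rho$.*

*Proof.* Substituting (9) into (7) gives $(1-\sigma)C(\mathbf f)\le\kappa C(\mathbf f')$, which is the first claim.

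For the second, we seek $M$ and set $\sigma=1-1/M$ and $\kappa=\rho/M$. Conditions (4) hold if

$$M\ge\rho,\qquad(1-\xi)M\le\rho-\xi .$$

Inequality (9) becomes $M(x-y)h(x)\ge xh(x)-\rho\,yh(y)$, which is trivial for $x=0$ or $x=y$. In the other cases put

$$N(h,x,y)=\frac{xh(x)-\rho\,yh(y)}{(x-y)h(x)} .$$

We need $M\ge N$ when $y<x$, and $M\le N$ when $y>x$. It suffices to check that every lower bound on $M$ satisfies every upper constraint.

- The lower bound $\rho$ satisfies $(1-\xi)\rho\le\rho-\xi$, since $\rho\ge1$.
- For $y>x$, monotonicity gives $N\ge(\rho y-x)/(y-x)\ge\rho$.
- For $0<y<x$, the inequality $(1-\xi)N\le\rho-\xi$ says that the quotient in (10) is at most $\rho$. For $y=0$ it holds because $N=1$.
- Let $y_1<x_1$ and $y_2>x_2$. Since $N$ is unchanged by rescaling, we may assume $h_1(x_1)=h_2(x_2)=1$ and $x_1-y_1=y_2-x_2=1$. Then $N(h_1,x_1,y_1)\le N(h_2,x_2,y_2)$ reads $x_1+x_2\le\rho\,[y_1h_1(y_1)+y_2h_2(y_2)]$, which holds because $\rho\ge\rho_0$.

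The supremum of the lower bounds is therefore a finite, valid choice of $M$. ∎

With constant rebates, (5) is the gradient of a convex function of $\mathbf L$. Beckmann's function, as extended in [1], is then convex for every nonflexible load profile. An equilibrium can thus be found by convex programming. The guarantee itself does not require uniqueness.

## IV. Optimality of the tariff

The examples of this section are described with a linear grid cost of $w_e$ per km. To pass to the given $\mathcal V$, attach all O-D pairs to a site with $\mu_j(\mathbf 0)=\mu_0$, and multiply all lengths and delays by $\varepsilon>0$. This preserves fleet outcomes, billing outcomes, and equilibria at given prices. As $\varepsilon\to0$, the instance becomes admissible, tariff prices tend to their values at $\mathbf 0$, and $C/\varepsilon$ converges uniformly to its linear version.

**Proposition 3.** *We have $R_{\rm bill}\ge\rho$. With a common speed limit, also $R_{\rm fleet}\ge\rho_S(\xi)$.*

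*Proof.* On two parallel arcs of length zero, every billing outcome has the arc flows of the ordinary WE. Hence $R_{\rm bill}\ge\rho_0$.

Next fix $h\in\mathcal H$ and $0<y<x$, rescaled so that $x-y=1$ and $h(x)=1$. Consider the following network.

| Arc | Length | Delay |
|---|---|---|
| OA | 0 | 0 |
| AB | 0 | $(\underline p+w_g)\,h(\cdot/X_g)$ |
| OB | 1, fast | 0 |
| BD | 0 | $(\bar p-\underline p)\,h(\cdot)$ |
| OD | 1, slow | 0 |

The pair (O,D) has demand $1$. The pairs (A,B) and (B,D) have demands $X_gy$ and $y$. These two pairs have a single route each, and we call them *captive*. If $X_g=0$, delete A together with its arcs and its pair.

Consider a billing outcome.

*The delay on BD equals $\bar p-\underline p$.* It cannot be larger, since the load is at most $x$. If it were smaller, some vehicle would be using OD, while OBD has the same length and a smaller time cost. This is excluded for both classes. When $\underline p=\bar p$ the claim is trivial, and so it holds for every fleet outcome. The rest of the argument uses only the behaviour of GV.

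*The delay on AB is at least $\underline p+w_g$.* Otherwise OABD would be the only least-cost route for GV. The load on AB would then be at least $X_gy+X_g=X_gx$, a contradiction.

Since $w_e\le w_g$, each class-$s$ trip from O to D therefore has a social cost of at least $\bar p+w_s$. Adding the captive pairs and using (3) gives

$$C\ge W\,[1+(1-\xi)y].$$

The *comparison flow*, which sends the whole pair (O,D) along OD, costs $W[1+(1-\xi)y\,h(y)]$. The quotient of these two expressions is the quotient in (10). ∎

Zero lengths and delays are not essential here. Give the zero-length arcs length $\zeta$, give OD length $1+\zeta$, and replace zero delays by $\zeta h$. As $\zeta\to0$, limit points of outcomes are outcomes of the networks above, so the bounds persist.

**Theorem 1.** *In the model of Section II,*

$$R_{\rm tariff}=R_{\rm bill}=\max\{\rho_S(\xi),\rho_0\}.$$

*When this value is finite, it is attained by the tariff (5), with the pair of Proposition 2 and any constant rebates in the window (6). With a common speed limit,*

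$$R_{\rm tariff}=\max\{R_{\rm fleet},\rho_0\}.$$

*Proof.* Propositions 2 and 3 and inequality (2) give $\rho\le R_{\rm bill}\le R_{\rm tariff}\le\rho$. With a common speed limit they also give $\rho_S(\xi)\le R_{\rm fleet}\le\rho$, which implies the last identity. ∎

For the usual travel times the term $\rho_0$ plays no role.

**Proposition 4.** *Let $\mathcal H=\{cx^\beta:c>0\}$ with $\beta\ge1$, and let $z\ge1$ solve $z^{\beta+1}-(\beta+1)z+\beta\xi=0$. Then*

$$\rho=\rho_S(\xi)=\frac{z^{\beta+1}}{(\beta+1)z-\beta},$$

*and an optimal pair is*

$$\sigma=\frac{\beta}{(\beta+1)z},\qquad \kappa=\frac{z^\beta}{\beta+1}=1-\xi\sigma.\tag{11}$$

*If $4\kappa\sigma\ge1$, the same holds for the family of all nonzero nonnegative combinations of powers $x^\gamma$ with $1\le\gamma\le\beta$. For $\beta=4$ this condition holds whenever $\xi\le0.924$. In all these cases, a common speed limit gives $R_{\rm tariff}=R_{\rm fleet}$.*

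*Proof.* The left side of the equation increases to infinity on $[1,\infty)$ and is nonpositive at $1$. So $z$ exists, is unique, and decreases with $\xi$. Dividing the equation by $(\beta+1)z$ gives $\kappa=1-\xi\sigma$, so (4) holds.

The weighted arithmetic-geometric mean inequality gives $yx^\beta\le\kappa y^{\beta+1}+\sigma x^{\beta+1}$, so the pair is smooth. By Propositions 2 and 3,

$$\rho\le\frac{\kappa}{1-\sigma}=\frac{z^{\beta+1}}{(\beta+1)z-\beta}.$$

If $\xi=1$, this value is $1$ and equality holds. Otherwise $z>1$, and $z-\xi=z(z^\beta-1)/\beta$. Substituting $x=z$ and $y=1$ in (10) then gives the same value, so $\rho_S(\xi)\ge\kappa/(1-\sigma)$.

For a power $x^\gamma$, inequality (9) reduces by homogeneity to $x^\gamma(1-\sigma x)\le\kappa$. For fixed $x$ the left side is monotone in $\gamma$, so only $\gamma=1$ remains to be checked. That case is equivalent to $4\kappa\sigma\ge1$. Since (9) is linear in $h$, it extends to combinations. For $\beta=4$ the condition is $z^3\ge25/16$, that is, $\xi\le0.9245\ldots$

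The last claim follows from $\rho_S(\xi)\le R_{\rm fleet}\le\rho$. ∎

The next result shows that neither end of the window can be moved.

**Proposition 5.** *Let $\mathcal H=\{cx^\beta:c>0\}$ with $\beta\ge1$, let $\xi<1$, and suppose there is one charging site. If the rebate of a tariff at zero load is outside the window given by (6) and (11), then some instance has a WE of cost greater than $\rho\,C^*$.*

*Proof.* Put $t=m_e\lambda(0)=w_e-\delta$.

Suppose first that $t\ge w_g$. Take two parallel arcs. The first has length zero and delay $\bar p+w_g$ at full demand. The second is slow, has length $1$ and has no delay. Sending everyone along the first is a WE. A vehicle moved to the second costs at most $\bar p+w_g$, so the ratio is at least $\rho_S(0)$. This exceeds $\rho$, because the supremum (10) is attained and its quotient strictly decreases with $\xi$.

Now let $t<w_g$. Take the network of Proposition 3 with $x=zy$. Sending GV along OABD and EV along OBD is a WE, and it costs exactly $\rho$ times the comparison flow.

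As $\xi<1$, one of AB and BD has an equilibrium delay $\Delta>0$; call this arc $b$. In the comparison flow, the marginal social cost of $b$ is $(\beta+1)z^{-\beta}\Delta=\Delta/\kappa$.

Add an O-D pair with two new nodes and a small demand $\nu$. It can either cross $b$, reached by arcs of zero length and delay, or take a direct arc of length $l$ with no delay.

*Rebate too small:* here $\bar p+t>\kappa(\bar p+w_e)$. Make the direct arc slow, with

$$\kappa(\bar p+w_e)\,l<\Delta<(\bar p+t)\,l ,$$

and reduce the captive demand of $b$ by $\nu$. Nobody takes the direct arc, so the equilibrium cost is unchanged. In the comparison flow, moving a few EV from $b$ to the direct arc lowers the cost, because $(\bar p+w_e)l<\Delta/\kappa$. The ratio then exceeds $\rho$.

*Rebate too large:* here $\underline p+t<(1-\sigma)(\underline p+w_e)$. Make the direct arc fast, with

$$(\underline p+t)\,l<\Delta<(1-\sigma)(\underline p+w_e)\,l .$$

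The new EV take it and the new GV do not. Reduce the captive demand of $b$ by $X_g\nu$, which preserves the equilibrium loads. The equilibrium cost rises by $X_e\nu(\underline p+w_e)l$. Sending the new pair through $b$ raises the comparison cost by $X_e\nu\Delta/\kappa+O(\nu^2)$. For small $\nu$ the quotient of these increases exceeds $\kappa/(1-\sigma)=\rho$, and so does the overall ratio.

In both cases, EV are indifferent only between routes of equal length. The equilibria therefore survive the small price change caused by the rescaling. In the two-arc example the load is exactly zero, so the price does not change. ∎

Marginal-cost pricing has rebate zero at zero load, so it lies outside the window. If $X_e\ge1-(\beta+1)^{-1/\beta}$, it does not even improve on the classical bound $\rho_S(0)$. To see this, use the two-arc example above with delay $\bar p+w_e$, and move a share $1-(\beta+1)^{-1/\beta}$ of the demand, all of it electric, to the second arc.

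Finally, captive demand is not what limits a tariff. The construction below is a periodic Braess-type network. Braess-type graphs were used for lower bounds on SCALE in [7].

**Proposition 6.** *For every family $\mathcal H$ and every $\rho'<\rho$, there is an instance with a single O-D pair in which every WE, at every price with $m_e\lambda\le w_g$, costs more than $\rho'C^*$.*

*Proof.* The example for $\rho_0$ has one O-D pair, and $\rho_S(1)=1$. It remains to approach a given quotient in (10) when $\xi<1$.

Put $\theta=(\underline p+w_g)/(\bar p+w_g)$, so that $X_e\theta<1$. Choose $q\in(0,1)$ with

$$\frac yx=\frac{q}{1-X_e\theta(1-q)} .$$

After slightly slowing the fast arcs if necessary, and slightly changing $y$, we may assume that $\theta$ and $q$ are rational. The quotient changes arbitrarily little. Choose positive integers $n_0<n_1\le n_2$ with $n_0/n_1=1-\theta(1-q)$ and $n_0/n_2=q$, and put $\omega=(1-q)/(\bar p+w_g)$.

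*The network.* For large $N$, take nodes $0,1,\dots,Z$ with $Z=N+n_1+1$, and a unit demand from $0$ to $Z$. For $1\le i\le N$, add a node $i'$ and a *bottleneck* $i\to i'$ of length zero. From $i'$ add three arcs without delay:

- an arc of length zero to $i+n_0$;
- a fast arc of length $\omega n_1$ to $i+n_1$;
- a slow arc of length $\omega n_2$ to $i+n_2$, provided $i+n_2<Z$.

They cost a GV $0$, $n_1-n_0$ and $n_2-n_0$ respectively. Add *end arcs* $0\to i$ for $1\le i\le n_1$, and $i\to Z$ for $N<i<Z$. An end arc whose endpoints differ by $n$ is slow and has length $\omega n$.

*The equilibrium.* Let GV enter evenly at $1,\dots,n_0$ and advance along the zero-length arcs. Let EV enter evenly at $1,\dots,n_1$ and advance along the fast arcs. Every end arc then has positive load, and every bottleneck has load

$$\frac{X_g}{n_0}+\frac{X_e}{n_1}=\frac xy\cdot\frac1{n_2}.$$

Give each bottleneck the rescaled copy of $h$ for which this load corresponds to $x$ and has delay $n_0$. Give each end arc a delay function with value $qn$ at its load.

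Every route now costs a GV exactly $Z$ and has length at most $\omega Z$. The EV routes have length exactly $\omega Z$. So the flow is a WE whenever $m_e\lambda\le w_g$.

Any other WE $\tilde x$ at the same price has the same delays. Indeed, adding the two equilibrium inequalities gives $\sum_a(h_a(x_a)-h_a(\tilde x_a))(x_a-\tilde x_a)\le0$. Every WE therefore costs at least

$$Z\,[1-X_e(w_g-w_e)\omega]=Z\,(q+\omega W).$$

*A cheaper flow.* Spread all traffic evenly over the residues modulo $n_2$ and use the slow arcs, with steps of size $n_0$ near the two ends. All but a bounded number of bottlenecks have load $1/n_2$, which corresponds to $y$. The cost is

$$N\,[\,q\,h(y)/h(x)+\omega W\,]+O(1).$$

By (3), $(1-q)(1-X_e\theta)=\omega(1-\xi)W$, and hence $q/(\omega W)=(1-\xi)y/(x-y)$. As $N\to\infty$, the ratio of the two costs tends to the quotient in (10). ∎

## V. Numerical results

We evaluate the formulas with the data of [1]:

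- $\beta=4$, $\tau=10$ €/h, and speed limits between 50 and 70 km/h;
- $m_e=0.2$ kWh/km and $w_g=0.09$ €/km;
- $\mathcal V(L)=0.01\,[(16.7+L)^2+25.6^2]$ for $L\le8.9$ kWh.

Then $\mu_0=0.334$ €/kWh, and (1) holds for $L\le5.8$ kWh. This covers the three-road example of [1] with unit demand and $X_e\le0.5$.

| $X_e$ | $\xi$ | Optimal ratio $\rho$ | Optimal prices at zero load (€/kWh) |
|---|---|---|---|
| 0.1 | 0.073 | 2.09 | −0.232 to 0.281 |
| 0.2 | 0.147 | 2.03 | −0.239 to 0.227 |
| 0.5 | 0.377 | 1.82 | −0.262 to 0.049 |
| 1 | 0.786 | 1.37 | −0.333 |

By comparison, marginal-cost pricing has a worst-case ratio of at least 2.15 for every $X_e\ge1/3$.

At high EV shares the optimal price is negative. Driving never becomes profitable, since (6) gives $p_a+m_e\lambda_j\ge(1-\sigma)(\underline p+m_e\mu_j)>0$. Because demand is fixed, a flat subscription can fund the rebate without changing any route.

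The price proposed in [1] is the average cost $\lambda_e(L)=\mathcal V(L)/(L+42.3)$. Its rebate is

$$\delta(L)=m_e\big[(1-\sigma)\mathcal V'(L)+\sigma\mu_0-\lambda_e(L)\big].$$

Let $X_e\le0.2$ and $L\le5.8$. Then $0.53<\sigma<0.55$, and the window contains $[0.0215,\,0.11]$. We have $\delta(0)>0.0226$ and $\delta(L)\le m_e\mathcal V'(L)\le0.09$. Moreover $\delta$ is increasing, because $\lambda_e'<0.0055<(1-\sigma)\mathcal V''$. The rebate thus stays in the window. **With these data, the average-cost price of [1] is worst-case optimal over admissible instances for EV shares up to 20%.**

For a general load profile, the monotonicity condition in Proposition 2 of [1] says that $\lambda_e'(0)\ge0$, which is equivalent to $\delta(0)\ge0$. That condition was introduced to obtain uniqueness. In the setting of Proposition 5, it is also necessary for the average-cost price to be worst-case optimal.

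## VI. Conclusion

When electricity costs no more per kilometre than fuel, the worst-case value of a charging tariff is governed by one effective share $\xi$. An optimal tariff needs no knowledge of the road network or the demand. With a common speed limit and common-exponent BPR times, no instrument acting only on EV has a better worst case.

These are statements about worst cases, and fleet control can do better on a particular network. The lower bound for fleet control uses more than one O-D pair, so its exact value for a single pair is not settled here. Elastic demand, the choice of charging stations along the route, and the time-based pollution cost of [1] are also outside the present results.
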